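# A Sharp Superexponential Bound on the Number of Equal Area Regions Needed for Uniformly Distributed QrMads Centers

Claude

*Autonomous unpublished manuscript*

**Abstract** The QrMads instance of Mesh Adaptive Direct Search builds each poll set from a center of Leopardi's recursive zonal equal area partition of the unit sphere in $\mathbb R^n$. We determine how large the number $N$ of regions must be for these centers to be nearly uniform. For fixed $0<\varepsilon<1/2$ and $n\to\infty$, the least $N$ for which their spherical cap discrepancy is at most $\varepsilon$ is $((\lambda_\varepsilon+o(1))\log n)^{(n-1)/2}$, with an explicit constant $\lambda_\varepsilon>\pi e/6$. A number of random points linear in $n$ would suffice. If $N$ is at most exponential in $n$, then nearly all the centers have a positive proportion of zero coordinates and one coordinate bounded away from zero. If, in addition, the matrix used to augment the centers is held fixed, then nearly all the poll sets miss a polyhedral cone containing about a quarter of the sphere. For a Haar distributed matrix we prove a weaker lower bound, valid when $N$ is below a small exponential.

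**Keywords** Mesh adaptive direct search (Mads) algorithms · Equal area partitions · Spherical cap discrepancy · Lower bounds

## 1 Introduction

The Mesh Adaptive Direct Search (Mads) algorithms of Audet and Dennis [1] minimize a black-box function by polling in directions that become dense in the unit sphere. The OrthoMads instance [2] obtains its directions from Householder transformations. In [3], Van Dyke and Asaki observed that these directions gather near the coordinate axes in high dimensions, and proposed QrMads as a remedy. It takes a center of Leopardi's recursive zonal equal area (EQ) partition [4], augments it with a matrix, and rounds the orthogonal factor of a QR decomposition. They left open how the choice of centers affects the method and how to make it deterministic.

The theory behind this use of the EQ partition concerns a fixed dimension. There the regions have diameters of optimal order [5], and the centers are asymptotically equidistributed [6, Theorem 5.4.1]. The survey [7] reports applications and numerical comparisons in higher dimensions. Cap discrepancies of related zonal point sets on $\mathbb S^2$ are determined in [8, 9], and the dependence on dimension of the best possible $L_2$ cap discrepancy is studied in [10]. We know of no earlier result on the distribution of the EQ centers when the dimension grows.

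Our purpose is to find how far the density statement used by QrMads [3, Proposition 3.1] can be strengthened to a statement of uniformity. We show that, as $n\to\infty$, the cap discrepancy of the $N$ centers tends to zero if and only if
$$N^{2/(n-1)}/\log n\to\infty ,$$
and we find the sharp constant for each fixed discrepancy below $1/2$. In comparison, $O_\varepsilon(n)$ independent uniform points achieve discrepancy $\varepsilon$ [11]. We also locate a threshold at
$$N^{2/(n-1)}=\frac{\pi e}{6}\Bigl(\log n-\frac12\log\log n\Bigr)+O(1).$$
Below it, the recursion defining the partition typically runs out of regions before it runs out of coordinates, and most centers lie in one coordinate subspace. When $\log N=o(n)$, every center is within $o(1)$ of a coordinate axis. The centers then have the defect that motivated QrMads.

The proofs treat each step of the recursion as a uniform quantizer of a nearly normal variable. The constant $\pi e/6$ is the one familiar from the work of Gish and Pierce [12] on such quantizers. We also use Sheppard's correction [13] and the standard idea of tracking a random process by its drift [14]. The estimates needed are proved below.

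There are limits to these results. First, they concern Leopardi's particular partition, in exact arithmetic. Second, we do not compute the constants in the error terms. Third, the tests in [3] use a random augmenting matrix, which dilutes the effect of the centers. Nothing here contradicts those tests or the convergence theory of [3].

Sections 2 and 3 describe the poll directions and the partition. In Sects. 4 and 5, we analyze one step of the recursion and then the whole recursion. Section 6 contains the main results, and Sect. 7 applies them to polling.

## 2 The QrMads Poll Directions

Let $n\ge3$. Given a center $z\in\mathbb S^{n-1}$ and a nonsingular $n\times n$ matrix $B$, QrMads computes a QR decomposition of $[\,z\ \ B\,]$. Let $q_1=\pm z,q_2,\dots,q_n$ be the columns of the orthogonal factor. The poll directions are $\pm h_1,\dots,\pm h_n$, where
$$h_i:=\operatorname{round}\Bigl(\alpha\frac{q_i}{\|q_i\|_\infty}\Bigr),\qquad 2\alpha>\sqrt{n^2-n},\tag{1}$$
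and the integer $\alpha$ is the ratio of the poll size to the mesh size [3, (5)–(7)].

**Definition 2.1** Let $\mu$ be the uniform probability measure on $\mathbb S^{n-1}$. The cap discrepancy of a probability measure $\nu$ is
$$\operatorname{disc}(\nu):=\sup_{\|a\|=1,\ t\in\mathbb R}\bigl|\nu\{x:a^Tx\le t\}-\mu\{x:a^Tx\le t\}\bigr|.$$
We write $\operatorname{disc}(n,N)$ when $\nu$ gives equal weight to the centers of the EQ partition of $\mathbb S^{n-1}$ into $N$ regions.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are absolute, and $A\asymp A'$ means $cA'\le A\le CA'$. We let $G$ be a standard normal variable with density $\phi$, and we put
$$d:=n-1,\qquad \kappa:=\frac{\pi e}{6},\qquad v:=\frac{N^{2/d}}{\kappa},\qquad K:=\frac{d\,e^{-v}}{\sqrt v}.\tag{2}$$
Since $v\ge1/\kappa$, we have $K<d$.

## 3 The Equal Area Partition and Its Centers

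Write a point of $\mathbb S^j$, $j\ge2$, as $(x'\sin\theta,\cos\theta)$ with $x'\in\mathbb S^{j-1}$. Let $\omega_j$ be the area of $\mathbb S^j$. The colatitude $\theta$ of a uniform point has density $f_j(\theta)=(\omega_{j-1}/\omega_j)\sin^{j-1}\theta$ on $[0,\pi]$. We denote its distribution function by $F_j$ and the probability of an interval $Z$ by $p(Z)$.

The partition $\mathrm{EQ}(j,M)$ and its centers are defined as follows [4, 6]. If $j=1$, the circle is divided into $M$ equal arcs, in any rotational position, and the centers are their midpoints. If $j\ge2$ and $M=1$, the only region is the sphere, with center $e_{j+1}$. Otherwise, put $\vartheta:=F_j^{-1}(1/M)$. The two *caps* with colatitudes $[0,\vartheta]$ and $[\pi-\vartheta,\pi]$ are regions, with centers $\pm e_{j+1}$. If $M\ge3$, put
$$\delta:=(\omega_j/M)^{1/j},\qquad m:=\max\Bigl\{1,\operatorname{round}\frac{\pi-2\vartheta}{\delta}\Bigr\},$$
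$$\tau_i:=\vartheta+\frac{i(\pi-2\vartheta)}m,\qquad \tau_i':=F_j^{-1}\Bigl(\frac{\operatorname{round}(MF_j(\tau_i))}{M}\Bigr),\qquad 0\le i\le m.$$
The last formula is Leopardi's rounding with carried remainders, written in cumulative form. The intervals $Z=[\tau'_{i-1},\tau'_i]$ of positive length are the *collars*. Each collar is divided by applying $\mathrm{EQ}(j-1,Mp(Z))$ to $x'$. Its centers are $(z'\sin\hat\theta,\cos\hat\theta)$, where $\hat\theta$ is the midpoint of $Z$ and $z'$ is a center of the lower dimensional partition. Caps and collars are called *zones*, and on a cap we take $\hat\theta$ to be $0$ or $\pi$.

The regions have equal area. Leopardi [5] proved that for each $j$ there is a constant $C_j$ such that, for all $M$,
$$\text{every region of }\mathrm{EQ}(j,M)\text{ has diameter at most }C_jM^{-1/j}.\tag{3}$$

Stirling's formula gives
$$\sqrt j\,\omega_j^{1/j}=\sqrt{2\pi e}\,(1+O(1/j)),\qquad f_j(\pi/2)=\sqrt{j/(2\pi)}\,(1+O(1/j)).\tag{4}$$
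Let $g_j$ be the density of $s:=\sqrt j(\pi/2-\theta)$. It is proportional to $\cos^{j-1}(s/\sqrt j)$. Therefore $g_j(s)\le Ce^{-s^2/4}$ for all $j\ge2$, and for large $j$,
$$g_j(s)=\phi(s)\bigl(1+O(j^{-1}\log^4j)\bigr),\qquad |s|\le2\log j.\tag{5}$$

Now fix $j\ge2$ and $M\ge2$. Let $\theta$ have density $f_j$, let $Z$ be its zone, and define
$$R:=\frac{\log M}{j},\qquad \xi:=-\log p(Z)-R,\qquad \zeta:=\begin{cases}-(j-1)\log\sin\hat\theta&\text{on a collar},\\0&\text{on a cap}.\end{cases}$$
The variable $\xi$ will measure the loss of regions in one step, and $\zeta$ the loss of radius.

**Lemma 3.1** *There is an absolute constant $0<c_0<1$ such that, for all $j\ge2$ and $M\ge2$:*

(a) *the displacements $|\tau_i'-\tau_i|$ and the lengths of the collars are at most $C/\sqrt j$;*

(b) *on every zone, $p(Z)\le e^{-c_0}$ and $0\le\zeta\le C\log(1/p(Z))$;*

(c) *$\mathbb Ee^{c|\xi|}\le C$ and $\mathbb Ee^{c\zeta}\le C$.*

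*Proof* The case $M=2$ is immediate, so let $M\ge3$. By (4), $\sqrt j\,\delta\asymp e^{-R}$. In the variable $s$, the points $\tau_i$ have spacing
$$\Delta:=\sqrt j(\pi-2\vartheta)/m\le\tfrac32\sqrt j\,\delta\le Ce^{-R},$$
and $\Delta\asymp e^{-R}$ if $m\ge2$.

Since $f_j$ is log-concave, $f_j/F_j$ is nonincreasing. By symmetry, it follows that
$$f_j\ge2f_j(\pi/2)\min\{F_j,1-F_j\}\ge c\sqrt j/M\quad\text{on }[\vartheta,\pi-\vartheta].$$
This interval contains $\tau_i$ and $\tau_i'$, and $|F_j(\tau_i')-F_j(\tau_i)|\le1/(2M)$. This proves (a).

Every zone satisfies
$$p(Z)\le C\Delta+1/M\le Ce^{-R}.\tag{6}$$
For bounded $j$, this and $p(Z)\le1-1/M$ keep $p(Z)$ away from $1$. For large $j$, a cap has probability at most $1/2$, while a collar has bounded length in $s$ and so, by (5), omits a fixed positive probability. Thus $p(Z)\le e^{-c_0}$.

Next, put $\beta(\theta):=-\log\sin\theta\ge(\theta-\pi/2)^2/2$. For every $\theta$ in a collar $Z$ of length $|Z|$, we claim that
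$$\beta(\hat\theta)\le C\bigl(\beta(\theta)+|Z|^2\bigr).$$
Concavity gives $\sin\hat\theta\ge\frac12\sin\theta$, which proves the claim if $|\theta-\pi/2|+|Z|\ge1$. Otherwise,
$$\beta(\hat\theta)\le(\hat\theta-\pi/2)^2\le4\beta(\theta)+2|Z|^2.$$
By (a), we obtain
$$\zeta\le C\bigl(1+(j-1)\beta(\theta)\bigr)\quad\text{for all }\theta\in Z.\tag{7}$$
If $\theta$ maximizes the sine on $Z$, then $p(Z)\le|Z|f_j(\theta)\le Ce^{-(j-1)\beta(\theta)}$. Together with (7) and $p(Z)\le e^{-c_0}$, this completes (b). Also, $\mathbb Ee^{(j-1)\beta(\theta)/2}\le C\int e^{-s^2/8}\,ds$, so (7) proves (c) for $\zeta$.

Finally, $\xi\ge-C$ by (6), so it remains to bound
$$\mathbb Ee^{\xi/2}=e^{-R/2}\sum_Zp(Z)^{1/2}\le e^{-R/2}\sum_{i=1}^mp([\tau_{i-1},\tau_i])^{1/2}+e^{-R/2}(m+2)M^{-1/2}.$$
The sum over $i$ is at most $1$ if $m=1$. Otherwise the bound $g_j(s)\le Ce^{-s^2/4}$ shows that it is at most $C\Delta^{-1/2}\le Ce^{R/2}$. The same bound gives $\sqrt j(\pi/2-\vartheta)\le C\sqrt{\log M}$, and hence $m\le Ce^R\sqrt{\log M}$. Since $e^{R/2}\le M^{1/4}$, the last term is also bounded. □

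## 4 One Step of the Recursion

We first treat the normal distribution. Divide the real line into cells of length $\Delta$, with any offset. For a cell $I$, let $\gamma(I):=\mathbb P(G\in I)$ and let $s_I$ be its midpoint. Define
$$H:=-\sum_I\gamma(I)\log\frac{\gamma(I)}\Delta-\frac12\log(2\pi e).$$
The following expansions are classical in nature; the last is Sheppard's correction.

**Lemma 4.1** *Uniformly in the offset and in $0<\Delta\le5$,*
$$H\asymp\Delta^2,\qquad H=\frac12\log\Bigl(1+\frac{\Delta^2}{12}\Bigr)+O(\Delta^6),\qquad \sum_I\gamma(I)s_I^2=1+\frac{\Delta^2}{12}+O(\Delta^6).$$

*Proof* The number $H$ is the relative entropy of $\phi$ with respect to the density obtained by averaging $\phi$ over each cell. It is therefore positive. Both sums are continuous in $\Delta$ and the offset, and periodic in the offset. By compactness, it suffices to prove the two expansions for $\Delta\le1$.

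Let $\psi$ be the density of $G+\Delta U$, where $U$ is independent of $G$ and uniform on $[-1/2,1/2]$. Then $\gamma(I)=\Delta\psi(s_I)$, so the two sums are Riemann sums of $-\psi\log\psi$ and $s^2\psi$. Write $\psi=\phi e^\chi$, where
$$\chi(s)=\log\mathbb Ee^{s\Delta U-\Delta^2U^2/2}.$$
We have $|\chi(s)|\le1+|s|$. Each derivative of $\chi$ of positive order is uniformly bounded, being a cumulant of a variable with values in $[-1/2,1/2]$. Thus the sixth derivatives of $\psi\log\psi$ and $s^2\psi$ have bounded $L^1$ norms. By Poisson summation, the Riemann sums differ from the integrals by $O(\Delta^6)$.

The second integral is $1+\Delta^2/12$. Let $\phi_*$ be the centered normal density with this variance. Then
$$-\int\psi\log\psi=\frac12\log\Bigl(2\pi e\Bigl(1+\frac{\Delta^2}{12}\Bigr)\Bigr)-\int\psi\log\frac\psi{\phi_*}.$$
By Taylor's theorem, both $\psi$ and $\phi_*$ equal $\phi+\Delta^2\phi''/24+O(\Delta^4e^{-s^2/3})$. Hence
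$$0\le\int\psi\log\frac\psi{\phi_*}\le\int\frac{(\psi-\phi_*)^2}{\phi_*}=O(\Delta^8).\qquad\square$$

We now return to the sphere. Put $V(r):=e^{2r}/\kappa$, $y:=\sqrt j\cos\theta$, and $\hat y:=\sqrt j\cos\hat\theta$.

**Lemma 4.2** *Let $j\ge2$, $M\ge2$, and $u:=V(R)$. There is a number $D=D(j,M)$ such that*
$$D\asymp1/u,\qquad 1/D=2u+1+O(1/u),\tag{8}$$
$$\mathbb E\xi=D+O(j^{-1/2}),\qquad \mathbb E\zeta=\tfrac12+D+O(u^{-2}+j^{-1/2}).\tag{9}$$
*If $R\ge1$, then also*
$$|\mathbb E\hat y|\le Cj^{-2/3},\qquad \mathbb E(\hat y-y)^2\le C(u^{-1}+j^{-1}).\tag{10}$$

*Proof* For bounded $j$, take $D=1/(2u+1)$ and use Lemma 3.1(c). If $R\le c_0/2$, then $u\asymp1$ and $\xi\ge c_0/2$, so we may take $D=\mathbb E\xi$. We can therefore assume that $j$ is large and $R\ge c_0/2$.

For a small constant $t$ with $4t^2<c_0/2$, integration over $[\pi/2-2t,\pi/2-t]$ gives
$$F_j(\pi/2-t)\ge cte^{-4t^2j}>1/M.$$
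Thus $\pi-2\vartheta\ge2t$ and $m\ge c\sqrt j$. By (4), the spacing of the $\tau_i$ in the variable $s$ satisfies
$$\Delta=\sqrt{2\pi e}\,e^{-R}\bigl(1+O(j^{-1/2})\bigr),\qquad \frac{\Delta^2}{12}=\frac{1+O(j^{-1/2})}{u}.\tag{11}$$
In particular, $\Delta\le5$. Extend these points to a grid on the line. This grid is symmetric about $0$. Call a cell $I$ *central* if $|s_I|\le\log j$.

For $|s|\le2\log j$ we have $g_j(s)\ge e^{-3\log^2j}$, whereas $M\Delta\ge ce^{c_0(j-1)/2}$. Therefore the rounding from $\tau_i$ to $\tau_i'$ moves the endpoints of a central cell by at most $\Delta/j$, and changes its probability by a factor $1+O(1/j)$. Put $\eta:=j^{-1}\log^4j$. By (5), on the collar $Z$ corresponding to a central cell $I$,
$$p(Z)=\gamma(I)(1+O(\eta)),\qquad \zeta=\tfrac12s_I^2+O(\eta),\qquad \hat y=s_I+O(\eta),\qquad |\hat y-y|\le\Delta.$$
By (11), we also have
$$\xi=-\log\frac{\gamma(I)}\Delta-\frac12\log(2\pi e)+O(j^{-1/2}).$$

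The other zones have total probability $O(j^{-4})$. By Lemma 3.1(c), the Cauchy–Schwarz inequality, and $|y|,|\hat y|\le\sqrt j$, they contribute $O(j^{-2})$ to each expectation in (9) and (10). The noncentral cells likewise contribute $O(j^{-2})$ to the sums in Lemma 4.1, since $|\log(\gamma(I)/\Delta)|\le C(1+s_I^2)$.

Summing over the central cells now proves (10), because $\sum\gamma(I)s_I=0$ by symmetry. It also gives
$$\mathbb E\xi=H+O(j^{-1/2}),\qquad \mathbb E\zeta=\frac12+\frac1{2u}+O(u^{-3}+j^{-1/2}).$$
Finally, set
$$D:=H\,\frac{\log(1+1/u)}{\log(1+\Delta^2/12)}.$$
By (11) and Lemma 4.1, we have $D=H+O(j^{-1/2})$, $D\asymp1/u$, and $D=\frac12\log(1+1/u)+O(u^{-3})$. These imply (8) and (9). □

## 5 Following the Recursion

Let $X$ be uniform on $\mathbb S^d$, and let $z$ be the center of its region in $\mathrm{EQ}(d,N)$. Then $z$ is uniform among the centers. The successive colatitudes $\theta_d,\dots,\theta_2$ of $X$ are independent, with densities $f_d,\dots,f_2$. We write $\mathbb E_j$ for expectation conditional on $\theta_{j+1},\dots,\theta_d$.

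Put $N_d:=N$. If $j\ge2$ and $N_j\ge2$, let $Z_j$ be the zone of $\theta_j$ in $\mathrm{EQ}(j,N_j)$, and put $N_{j-1}:=N_jp(Z_j)$. The quantities of Sects. 3 and 4, with $M=N_j$, receive the subscript $j$. If $N_j=1$, put $N_{j-1}:=1$ and $\xi_j=\zeta_j=D_j=0$. In all cases, define
$$R_j:=\frac{\log N_j}j,\qquad u_j:=V(R_j),\qquad \hat r_j:=\exp\Bigl(-\sum_{i=j+1}^d\frac{\zeta_i}{i-1}\Bigr).$$
Then $u_d=v$, $u_j\ge1/\kappa$, and
$$R_{j-1}=R_j-\frac{\xi_j}{j-1}.\tag{12}$$

Let $J$ be the largest $j$ with $N_j=1$, or $0$ if there is none. If $J\ge2$, the recursion ends either with the whole of $\mathbb S^J$ or with a cap of $\mathbb S^{J+1}$. In that case,
$$z\text{ begins with }J\text{ or }J+1\text{ zeros, followed by a coordinate of modulus }\hat r_J.\tag{13}$$
For small partitions, this already describes every center.

**Proposition 5.1** *If $\log N\le c_0d/4$, then every center vanishes outside its last $1+c_0^{-1}\log N$ coordinates and has a coordinate of modulus at least $N^{-C/n}$.*

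*Proof* By Lemma 3.1(b), at most $c_0^{-1}\log N\le d/4$ levels $j\ge2$ have $N_j\ge2$. Thus $J\ge d-c_0^{-1}\log N\ge3d/4>1$. The same lemma gives
$$-\log\hat r_J\le\frac Cd\sum_{i>J}\log\frac1{p(Z_i)}=\frac{C\log N}d.$$
Now apply (13). □

For larger partitions, (8) and (12) suggest that $u_j+\frac12\log u_j-\log j$ is nearly constant. The next proposition makes this precise.

**Proposition 5.2** *Let $2\le k\le d$ be an integer, and let $k^{-1/2}\le\varepsilon\le1$. With probability at least $1-Ce^{-c\varepsilon^2k}$, the following holds for every $j$ with $\max\{k,J\}\le j\le d$. There is a number $\tilde u_j\le v$ such that $\tilde u_j=u_je^{O(\varepsilon)}$ and*
$$\tilde u_j+\tfrac12\log\tilde u_j=\log(j/K)+O(1),\tag{14}$$
$$\hat r_j^2=\frac jd\cdot\frac{\tilde u_j}v\,e^{O(\varepsilon+1/u_j)}.\tag{15}$$

*Proof* The sums
$$W_j:=\sum_{i>j}\frac{\xi_i-\mathbb E_i\xi_i}{i-1},\qquad W_j':=\sum_{i>j}\frac{\zeta_i-\mathbb E_i\zeta_i}{i-1}$$
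are martingales as $j$ decreases. Lemma 3.1(c) gives $\mathbb E_ie^{\lambda(\xi_i-\mathbb E_i\xi_i)}\le e^{C\lambda^2}$ for $|\lambda|\le c$. Hence $\mathbb Ee^{\lambda W_l}\le e^{C\lambda^2/l}$ for $|\lambda|\le cl$. By Doob's inequality,
$$\mathbb P\Bigl(\max_{j\ge l}|W_j|\ge t\Bigr)\le2e^{-ct^2l},\qquad 0<t\le1,$$
and the same holds for $W'$. Apply this with $l=2^bk\le d$ and $t=\varepsilon2^{-(b+1)/4}$, for $b=0,1,\dots$, and sum over $b$. Outside an event of probability at most $Ce^{-c\varepsilon^2k}$, we obtain
$$|W_j|,\ |W_j'|\le\varepsilon_j:=\varepsilon(k/j)^{1/4},\qquad k\le j\le d.$$
Assume these bounds from now on, and note that $\varepsilon_j\ge j^{-1/2}$.

Define
$$\tilde R_j:=R_d-\sum_{i>j}\frac{D_i}{i-1},\qquad \tilde u_j:=V(\tilde R_j)\le v.$$
By (9) and (12), $\tilde R_j=R_j+O(\varepsilon_j)$, so $\tilde u_j=u_je^{O(\varepsilon)}$.

Let $i>j\ge\max\{k,J\}$, so that $N_i\ge2$. The interval $L_i:=[\tilde R_{i-1},\tilde R_i]$ has length $D_i/(i-1)$, and $V(r)=u_ie^{O(\varepsilon_i)}$ on it. These intervals have disjoint interiors. Therefore, by (8),
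$$\sum_{i>j}\frac{u_i^{-2}}{i-1}\le C\sum_{i>j}\int_{L_i}\frac{dr}{V(r)}\le C\int_{\tilde R_j}^\infty\frac{dr}{V(r)}\le\frac C{u_j}.\tag{16}$$

Next, let $T:=V+\frac12\log V$. Then $T'=2V+1$ and $T(R_d)=\log(d/K)$. Again by (8),
$$T(\tilde R_i)-T(\tilde R_{i-1})=\int_{L_i}(2V(r)+1)\,dr=\frac{1+O(u_i^{-2}+\varepsilon_i)}{i-1}.$$
Sum over $i>j$, using (16) and $\sum_{i>j}\varepsilon_i/(i-1)\le C\varepsilon$. This gives $T(R_d)-T(\tilde R_j)=\log(d/j)+O(1)$, which is (14).

Finally, (9), (16), and the bound on $W_j'$ give
$$-\log\hat r_j=\tfrac12\log(d/j)+R_d-\tilde R_j+O(\varepsilon+1/u_j),$$
which is (15). □

## 6 The Distribution of the Centers

We can now prove the main results. The first describes the centers when $K$ is large.

**Theorem 6.1** *Let $v$ and $K$ be as in* (2).

(a) *For all $n\ge3$ and $N\ge1$, all but a fraction at most $Ce^{-cK}$ of the centers begin with between $cK$ and $CK$ zeros, followed by a coordinate of modulus $\asymp e^{-v/2}v^{-3/4}$.*

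(b) *As $n\to\infty$, the fraction of centers with $z_1=z_2=0$ tends to $1$ if $v-\log n+\frac12\log\log n\to-\infty$. It tends to $0$ if this quantity tends to $+\infty$.*

*Proof* We use Proposition 5.2 with $\varepsilon=1$. On its event, $\tilde u_j\ge c$ for $j=\max\{k,J\}$. Thus (14) gives $\max\{k,J\}\ge c_1K$ for an absolute constant $0<c_1\le1$.

For bounded $K$, part (a) holds by increasing $C$. Otherwise, take $k=\lfloor c_1K/2\rfloor\in[2,d]$. With probability at least $1-Ce^{-cK}$, we then have $J>k$, so (14) and (15) apply at $j=J$. Since $u_J=1/\kappa$, they give
$$J\asymp K,\qquad \hat r_J^2\asymp\frac K{dv}=e^{-v}v^{-3/2}.$$
Part (a) follows from (13).

The two conditions in (b) are equivalent to $K\to\infty$ and $K\to0$, respectively. The first case follows from (a). In the second, fix $k$. On the event of Proposition 5.2, (14) shows that $J<k$ for large $n$ and that $R_k$ tends to infinity uniformly. By (12) and Lemma 3.1(c), $\mathbb E|R_1-R_k|\le C\log k$. Markov's inequality gives
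$$\limsup_{n\to\infty}\mathbb P(N_1=1)\le Ce^{-ck},$$
and $k$ is arbitrary. When $N_1\ge2$, every zone met is a collar, and $z_1^2+z_2^2=\hat r_1^2>0$. □

If $N\le A^n$ for a fixed $A$, then $v$ is bounded and $K$ is at least a fixed multiple of $n$. All but an exponentially small fraction of the centers then have a positive proportion of zero coordinates and one coordinate bounded away from zero. The largest coordinate of a uniform point, in contrast, is typically of order $\sqrt{(\log n)/n}$.

Passing the threshold does not yet make the centers uniform, because their first coordinates remain too small. To state this precisely, define
$$\Psi(\sigma):=\sup_t\bigl|\mathbb P(\sigma G\le t)-\mathbb P(G\le t)\bigr|,\qquad 0\le\sigma\le1.$$
This function is continuous and strictly decreasing, with $\Psi(0)=1/2$ and $\Psi(1)=0$. We write $t_+:=\max\{t,0\}$.

**Theorem 6.2** *If $n\to\infty$ and $N=N(n)$ is such that $K$ stays bounded, then*
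$$\operatorname{disc}(n,N)=\Psi\Bigl(\sqrt{(1-v^{-1}\log n)_+}\Bigr)+o(1).$$

*Proof* The hypothesis implies $v\to\infty$. Put
$$\sigma_j:=\sqrt{(1-v^{-1}\log(d/j))_+},\qquad \hat\rho_j:=\hat r_j\sqrt{d/j},\qquad \rho_j:=\|(X_1,\dots,X_{j+1})\|\sqrt{d/j}.$$
Fix a small $\varepsilon>0$, and then a large integer $k\ge\varepsilon^{-6}$ that does not depend on $n$.

First, we control the radii. If $k$ is large enough, then on the event of Proposition 5.2, (14) forces $u_j\ge\varepsilon^{-2}$ for all $j\ge\max\{k,J\}$. In particular, $J<k$. Since $1\le\tilde u_j\le v$, (14) also gives
$$\tilde u_j=v-\log(d/j)+O(\log v).$$
By (15), $|\hat\rho_j-\sigma_j|\le C\varepsilon$ for all $j\ge k$ once $n$ is large.

Now represent $X$ as a normalized vector of independent standard normal variables. If $k$ is large enough, the strong law of large numbers gives $\max_{k\le j\le d}|\rho_j-1|\le\varepsilon$ with probability at least $1-\varepsilon$. Hence, for large $n$, there is an event $\mathcal A$ of probability $1-O(\varepsilon)$ on which (15) holds for all $j\ge k$ and all the events
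$$A_j:=\bigl\{|\hat\rho_j-\sigma_j|\le C\varepsilon,\ |\rho_j-1|\le\varepsilon,\ u_j\ge\varepsilon^{-2}\bigr\},\qquad k\le j\le d,$$
occur. Each $A_j$ is determined by $\theta_{j+1},\dots,\theta_d$.

Next, we compare $z$ with $\Sigma X$, where
$$\Sigma:=\operatorname{diag}(\sigma_k,\dots,\sigma_k,\sigma_{k+1},\dots,\sigma_d)$$
and $\sigma_k$ is repeated $k+1$ times. Let $a$ be a unit vector, and let $a'$ consist of its first $k+1$ coordinates. Let $X'\in\mathbb S^k$ be the normalization of $(X_1,\dots,X_{k+1})$, and let $z'$ be the center of its region in $\mathrm{EQ}(k,N_k)$. On $\mathcal A$,
$$\begin{aligned}\sqrt d\,a^T(z-\Sigma X)={}&\sum_{j=k+1}^da_{j+1}Y_j+(\hat\rho_k-\sigma_k\rho_k)\mathbf 1_{A_k}\sqrt k\,a'^TX'\\&+\hat\rho_k\sqrt k\,a'^T(z'-X'),\end{aligned}\tag{17}$$
where $Y_j:=\hat\rho_j\hat y_j-\sigma_j\rho_jy_j$ on $A_j$, and $Y_j:=0$ elsewhere.

We have $\mathbb E_jy_j=0$ and $\mathbb E_jy_j^2\le1$. Thus (10) gives $|\mathbb E_jY_j|\le Cj^{-2/3}$ and $\mathbb E_jY_j^2\le C\varepsilon^2$. The variables $Y_j-\mathbb E_jY_j$ are orthogonal, so the sum in (17) has $L^2$ norm at most
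$$C\varepsilon+C\Bigl(\sum_{j>k}j^{-4/3}\Bigr)^{1/2}\le C\varepsilon.$$
The second term also has $L^2$ norm $O(\varepsilon)$. For the third, (15) gives $\hat\rho_k\le C\sqrt{u_k/v}$ on $\mathcal A$, and (3) gives $\|z'-X'\|\le C_k(\kappa u_k)^{-1/2}$. Since $k$ is fixed and $v\to\infty$, this term tends to zero uniformly on $\mathcal A$. By Chebyshev's inequality, for large $n$ and uniformly in $a$,
$$\mathbb P\bigl(\sqrt d\,|a^T(z-\Sigma X)|>\sqrt\varepsilon\bigr)=O(\varepsilon).\tag{18}$$

Finally, $\sqrt d\,a^T\Sigma X$ has the law of $\|\Sigma a\|\sqrt d\,X_1$. The distribution function of $\sqrt d\,X_1$ converges uniformly to that of $G$, which is Lipschitz. It follows from (18) that
$$\sup_t\bigl|\mathbb P(a^Tz\le t)-\mathbb P(a^TX\le t)\bigr|=\Psi(\|\Sigma a\|)+O(\sqrt\varepsilon)+o(1),$$
uniformly in $a$. The minimum of $\|\Sigma a\|$ is $\sigma_k$, and $\sigma_k^2=(1-v^{-1}\log n)_++o(1)$. Take the supremum over $a$, let $n\to\infty$, and then let $\varepsilon\to0$. □

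**Corollary 6.1** *Fix $0<\varepsilon<1/2$ and put*
$$\lambda_\varepsilon:=\frac{\pi e}{6\,(1-\Psi^{-1}(\varepsilon)^2)}.$$
*As $n\to\infty$, the least $N$ with $\operatorname{disc}(n,N)\le\varepsilon$ is*
$$\bigl((\lambda_\varepsilon+o(1))\log n\bigr)^{(n-1)/2}.$$
*Moreover, for $N=N(n)$, we have $\operatorname{disc}(n,N)\to0$ if and only if $N^{2/(n-1)}/\log n\to\infty$.*

*Proof* If $\lambda>\lambda_\varepsilon$ and $N=\lceil(\lambda\log n)^{d/2}\rceil$, then $K\to0$. By Theorem 6.2, the discrepancy tends to $\Psi(\sqrt{1-\kappa/\lambda})<\varepsilon$.

Now let $\kappa<\lambda<\lambda_\varepsilon$, and take any sequence with $n\to\infty$ and $N\le(\lambda\log n)^{d/2}$. Passing to a subsequence, we may assume that $K$ is bounded or tends to infinity. In the first case, Theorem 6.2 shows that the discrepancy is at least $\Psi(\sqrt{1-\kappa/\lambda})-o(1)$. In the second, Theorem 6.1(a), applied to the cap $\{x:x_1\le0\}$, shows that it is at least $1/2-o(1)$. Both bounds eventually exceed $\varepsilon$.

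In the last assertion, sufficiency follows from Theorem 6.2. Necessity holds because $\lambda_\varepsilon\to\infty$ as $\varepsilon\to0$. □

*Note 6.1* The tests in [3] use $N=10^{15}$ for $n>15$ and stop at $n=40$. For this $N$, the value of $K$ is about $10^{-11}$ at $n=20$, $0.3$ at $n=40$, and $20$ at $n=100$. This suggests that the tests stop near the transition, although our unspecified constants do not allow a conclusion in any particular dimension.

## 7 Consequences for Polling

The construction in [3, Sect. 4] allows any augmenting matrix of full rank, including the identity. Holding this matrix fixed is the most direct way to remove the randomness from the QR step. The following example shows what is then lost.

**Theorem 7.1** *Let $n\ge3$ and let $B$ be a fixed nonsingular matrix. There is a polyhedral cone $\Omega$ with the following properties, where the terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $B$ and $\alpha$.*

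(a) *The cone contains a fraction $1/4-o(1)$ of the sphere.*

(b) *For every $N$, all but a fraction at most $Ce^{-cK}$ of the centers produce no poll direction in $\Omega$, for any $\alpha$ allowed in* (1).

(c) *If the center is replaced by a uniform point of the sphere, then some poll direction lies in $\Omega$ with probability at least $1/2-o(1)$.*

*Proof* Let $b$ be the normalized first column of $B$, and choose a unit vector $w\in\operatorname{span}\{e_1,e_2\}$ orthogonal to $b$. Define
$$\Omega:=\bigl\{x:\|x\|_\infty\le\sqrt n\,\min\{w^Tx,\,b^Tx\}\bigr\}.$$
For a standard normal vector $g$, the variables $w^Tg$ and $b^Tg$ are independent and standard normal, while $\|g\|_\infty/\sqrt n\to0$ in probability. This proves (a).

In (1), a coordinate of largest modulus is already an integer. Therefore
$$\|h_i\|_\infty=\alpha,\qquad \Bigl\|h_i-\alpha\frac{q_i}{\|q_i\|_\infty}\Bigr\|\le\frac{\sqrt{n-1}}2<\frac\alpha{\sqrt n}.\tag{19}$$
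If $q_i$ is orthogonal to $w$ or to $b$, it follows that neither $h_i$ nor $-h_i$ lies in $\Omega$.

Suppose that $z_1=z_2=0$, so that $q_1\perp w$. The QR decomposition gives $b\in\operatorname{span}\{q_1,q_2\}$, and hence $q_i\perp b$ for $i\ge3$. Either $q_2\perp b$ as well, or $q_2\in\operatorname{span}\{z,b\}$ and $q_2\perp w$. Thus no poll direction lies in $\Omega$, and (b) follows from Theorem 6.1(a).

By (19), one of $\pm h_1$ lies in $\Omega$ whenever $x=z$ or $x=-z$ satisfies $2\|x\|_\infty\le\sqrt n\min\{w^Tx,b^Tx\}$. For uniform $z$, the argument for (a) shows that this has probability $1/2-o(1)$. □

For example, consider minimizing $\max\{0,1-b^Tx\}$ over $\Omega$ from the origin, with the extreme barrier and no Search step. Every other feasible point is an improvement. Yet, if the centers are taken in uniformly random order, the probability that any of the first $t$ gives a successful poll is at most $Cte^{-cK}$. When $N\le A^n$ for a fixed $A$, this is $t$ times a quantity exponentially small in $n$.

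With a random augmenting matrix, this example no longer applies. A weaker obstruction remains, even before rounding.

**Theorem 7.2** *Let $z$ be a uniformly chosen center and $B$ an independent Haar distributed orthogonal matrix. Let $\nu$ be the law of a vector chosen uniformly from $\pm q_1,\dots,\pm q_n$. There is an absolute constant $c>0$ such that*
$$\operatorname{disc}(\nu)\ge\frac c{\log N}\qquad\text{whenever }2\le N\le e^{cn}.$$

*Proof* If $c$ is small, Proposition 5.1 shows that every center has a coordinate with square at least $3/4$ among its last $C\log N$ coordinates. Hence some index $i$ satisfies $\mathbb P(z_i^2\ge3/4)\ge1/(C\log N)$.

Given $z$, each of $q_2,\dots,q_n$, with a random sign, is uniform on the unit sphere of $z^\perp$, by the invariance of the law of $B$. Its $i$th coordinate has the law of $\sqrt{1-z_i^2}\,U_{n-1}$, where $U_l$ is a coordinate of a uniform point of $\mathbb S^{l-1}$. The density of $U_l$ is proportional to $(1-s^2)^{(l-3)/2}$, so
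$$\mathbb P(|U_l|\le t/\sqrt n)=\mathbb P(|G|\le t)+O(1/n),\qquad l\in\{n-1,n\},\quad t\in\{1,2\}.$$
For the slab $S:=\{x:|x_i|\le1/\sqrt n\}$, it follows that
$$\nu(S)-\mu(S)\ge\frac{\mathbb P(1<|G|\le2)}{C\log N}-\frac Cn.$$
The slab is the intersection of two caps that cover the sphere, so the left side is at most $2\operatorname{disc}(\nu)$. Decreasing $c$ completes the proof. □

If $z$ is instead uniform on the sphere, then $\nu=\mu$ by invariance. The discrepancy in Theorem 7.2 is therefore caused entirely by the partition.

## 8 Conclusions

The EQ centers are equidistributed in each fixed dimension, but as the dimension grows, any fixed cap discrepancy $\varepsilon<1/2$ is first reached at $((\lambda_\varepsilon+o(1))\log n)^{(n-1)/2}$ regions. With only exponentially many regions, most centers lie in a proper coordinate subspace and have one large coordinate. These are properties of the set of centers, so no reordering of a partition changes them.

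For QrMads, this means that the random augmenting matrix cannot simply be frozen in high dimensions. With a Haar distributed matrix, a normalized Gaussian vector in place of the center gives exactly uniform directions before rounding. We do not claim that the order in Theorem 7.2 is sharp. Finding that order, and the limiting behavior inside the window of Theorem 6.1(b), are questions for further study.
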